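# The Exact Price of Not Denoising in Weakly Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak labels can be fed straight into a contrastive loss, or they can be denoised first. Cui et al. (2023) argued from upper bounds that the direct route suits clean partial labels but not noisy ones. We settle this question for the spectral contrastive loss by comparing joint training, graph by graph, with the minimax error $R$ over all learners. We determine $R$ up to logarithmic factors for every regular augmentation graph and every weak-label channel, and attain it with an explicit denoiser. With balanced classes and clean labels on a fixed fraction of the samples, joint training with a vanishing weight decay attains $R$ on every graph. Under symmetric label noise, its best guarantee over all graphs is $R^{\kappa+o(1)}$. The exponent $\kappa$ is explicit, and it is below $2/3$ at every positive noise rate. The formula for $R$ also decides exactly when one form of weak supervision is as good as another on every graph.

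## 1 Introduction

Contrastive learning builds representations by making positive pairs agree. A positive pair may be two views of one image (Chen et al., 2020) or two images with the same label (Khosla et al., 2020). When labels are weak, practice divides. A few clean labels are simply added to the loss (Assran et al., 2020), whereas noisy labels are usually filtered first (Li et al., 2022). Cui et al. (2023) raised the two questions behind this division: *must noisy labels be denoised before training, and what makes them different from semi-supervised labels?*

They studied joint training, which minimizes a convex combination of the supervised and unsupervised losses. Under label noise, their upper bound on the error is smallest at one of the two endpoints. However, an upper bound cannot show that a method is inadequate, and a comparison with the endpoints does not say what denoising could gain. The natural benchmark is the smallest error $R$ that any learner can guarantee from the same graph and the same weak labels.

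We compute this benchmark and measure joint training against it. Table 1 previews the results.

**Table 1.** Error attainable on every graph, omitting factors $R^{o(1)}$ and terms exponentially small in the number of samples.

| Supervision | Denoise, then train | Joint training |
|---|---|---|
| Clean labels on a fraction $p$ | $R$ | $R$ |
| Symmetric noise at rate $\gamma$ | $R$ | $R^{\kappa_\gamma}$, with a sharp exponent $\kappa_\gamma\in(\frac12,\frac23)$ |

Our contributions are as follows.

- We give a formula for the minimax error on every graph, and a sequential denoiser that attains it (Theorem 5.1). It covers missing labels, partial labels and label-dependent noise.
- We prove that joint training is minimax optimal up to logarithms with clean partial labels (Theorem 5.2), and find its exact worst-case exponent with noisy labels (Theorem 5.3). The lower bound holds for every mixing weight and every linear probe.
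- We find the exact exponent relating any two forms of weak supervision (Theorem 5.4). Enough clean labels can always replace noisy ones, but the reverse replacement fails (Corollary 5.5).

## 2 Related Works

**Theory of Contrastive Learning with Weak Labels.** HaoChen et al. (2021) introduced the augmentation graph and the spectral loss. Cui et al. (2023) mixed this graph with a label graph, and Zhou et al. (2025) developed a related construction for noisy and partial labels. Xue et al. (2022) analyzed a head trained with noisy labels on contrastive features. Oberman (2026) obtained fast semi-supervised rates on augmentation graphs under a balanced-component assumption. These works bound the error of particular methods from above. We know of no earlier comparison of joint training with all learners on an arbitrary graph.

**Learning Labels on Graphs.** We use the random-walk view of harmonic interpolation (Zhu et al., 2003) and the propagation kernel of Zhou et al. (2004). The link between perturbed eigenvectors and resolvents is classical (Golub, 1973; Mahoney et al., 2012). Relabeling weakly attached sets is a familiar source of lower bounds (Cesa-Bianchi et al., 2010), and our level-set estimates are in the spirit of Andersen et al. (2006). Yu et al. (2022) give minimax rates for partition recovery in terms of an effective-resistance cut size. The closest analogue of our negative result is that linear smoothers are suboptimal in squared error for total-variation classes on grids (Sadhanala et al., 2016). Our result concerns classification error and identifies the worst exponent over all graphs.

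**Testing and Comparison of Experiments.** Our denoiser applies decoding with an erasure option (Forney, 1968) along a random walk. Mu et al. (2021) characterize large-sample Blackwell dominance by Rényi divergences. Theorem 5.4 is a counterpart in which the decision problems range over graphs.

## 3 Preliminaries

**Notations.** Let $V$ be a set of $n$ samples with labels $y\in[r]^V$, where $r\ge2$. Write $\pi(Q)=|Q|/n$ and $\langle f,g\rangle=\frac1n\sum_x f(x)g(x)$, with associated norm $\|\cdot\|$. The letter $K$ denotes constants depending only on $r$ and the label channels. We write $X\lesssim Y$ if $X\le KY\log^K(e/Y)$, and $X\asymp Y$ if both directions hold.

### 3.1 Spectral Contrastive Learning

An augmentation graph $G$ assigns to each ordered pair the probability $w_{xx'}=w_{x'x}$ of being drawn as a positive pair. Throughout, the marginal is uniform, so $A=(nw_{xx'})$ is symmetric and stochastic. We assume nothing else about $G$. Put
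$$L=I-A,\qquad \partial Q=w(Q,V\setminus Q),\qquad \operatorname{cut}(y)=\sum_{x,x'}w_{xx'}\mathbf 1[y_x\ne y_{x'}].$$

Minimizing the spectral contrastive loss is equivalent to minimizing $\|A-FF^\top\|_F^2$ over $F\in\mathbb R^{n\times k}$ (HaoChen et al., 2021). The rows of $F$ are the features. A linear probe predicts the class with the largest of $r$ linear scores, breaking ties in a fixed order. We write $\operatorname{err}$ for the fraction of misclassified samples.

### 3.2 Weak Labels

A *channel* $W$ consists of distributions $W_1,\dots,W_r$ on a finite alphabet $\mathcal Z$. Given $y$, the weak labels $z_x\sim W_{y_x}$ are independent. To exclude degenerate cases, we assume that the $W_a$ are distinct and that some two of them have overlapping supports. Two channels are central.

- **Semi-supervised labels.** Each true label is revealed with probability $p\in(0,1)$.
- **Symmetric noise.** The channel is the matrix $T$ with diagonal entries $1-\gamma$ and off-diagonal entries $\gamma'=\gamma/(r-1)$, where $0<\gamma<(r-1)/r$.

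## 4 Mathematical Formulations

### 4.1 Similarity Graph of Joint Training

Let $S_a$ be the set of samples with observed label $a$. Put $S=\bigcup_aS_a$ and $U=V\setminus S$. The normalized label graph $\Pi$ is the orthogonal projection onto the functions that are constant on each $S_a$. Following Cui et al. (2023), joint training minimizes
$$\|A_\theta-FF^\top\|_F^2,\qquad A_\theta=(1-\theta)A+\theta\Pi. \tag{1}$$

We build $\Pi$ from the observed labels, as their algorithms do. Their analysis uses the label posterior instead, which averages the noise away.

For unlabeled samples we allow a weight decay $2(1-\theta)\lambda\sum_{x\in U}|F_x|^2$. This replaces $A$ in (1) by $A-\lambda I_U$, where $I_U$ is the coordinate projection onto $U$. Without it, the indicators of $r$ unlabeled connected components can occupy all of the top $r$ eigenvectors. The term is absent when every sample has a label.

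### 4.2 Minimax Error

For $\delta>0$, define
$$R=R_W(G,\delta)=\inf_{\text{learners}}\ \sup_{\mu:\ \mathbb E_{y\sim\mu}\operatorname{cut}(y)\le\delta}\ \mathbb E\operatorname{err}.$$
The learner knows $G$, $\delta$ and $W$, and sees the weak labels. The constraint says that a positive pair crosses classes with probability at most $\delta$.

For joint training we also assume class balance, as Cui et al. (2023) do.

**Assumption 4.1.** Almost surely every class has $n/r$ samples, and $\mathbb E\operatorname{cut}(y)\le\delta$.

### 4.3 Fragmentation Profile and Evidence Curve

The graph enters our results through its *fragmentation profile*
$$\operatorname{frag}(\ell,\sigma)=\max\Big\{\sum_j\pi(Q_j):\ Q_j\text{ disjoint},\ |Q_j|\le\ell,\ \sum_j\partial Q_j\le\sigma\Big\}.$$

The channel enters through its *evidence curve*
$$\Gamma_W(u)=\min_{a\ne b}\max_{0\le s\le1}\{su+c_{ab}(s)\},\qquad c_{ab}(s)=-\log\sum_zW_a(z)^sW_b(z)^{1-s},$$
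where $u\ge0$ and the sum runs over the common support. Suppose a group of $\ell$ samples has prior odds $e^{-u\ell}$ of differing in class from its surroundings. The best test of whether it does errs with probability about $e^{-\ell\Gamma_W(u)}$.

The value $C=\Gamma_W(0)\in(0,\infty)$ is the Chernoff information, and
$$\max\{u,C\}\le\Gamma_W(u)\le u+C. \tag{2}$$
We combine the two objects in
$$\Phi=\sup_{\ell\ge1,\ u\ge0}\ \operatorname{frag}(\ell,\delta e^{u\ell})\,e^{-\ell\Gamma_W(u)}\ \in(0,e^{-C}]. \tag{3}$$

## 5 Theoretical Results

We first determine the minimax error. We then analyze joint training in the semi-supervised and noisy-labeled settings, and finally compare channels. All proofs are in Appendix A.

### 5.1 Minimax Error on Every Graph

Let $X_t$ be the continuous-time random walk with generator $-L$, and let $N_t$ count the distinct vertices it has visited by time $t$. With a uniform starting point, define
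$$J=\lceil\log_2(1/\Phi)\rceil,\qquad \ell_*=\lceil C^{-1}\log(1/\Phi)\rceil,\qquad t_j=2^{j-J}/\delta,$$
$$s_{j\ell}=\mathbb P(N_{t_j}\le\ell),\qquad q_{j\ell}=\min\{1,\delta t_j/s_{j\ell}\}.$$
For a list $z$ of weak labels, write $W_a(z)=\prod_iW_a(z_i)$.

**Algorithm 1 (denoising the sample $x$).** Run the walk from $x$. For $j=0,\dots,J$:

1. Let $\ell=N_{t_j}$, and let $z$ list the weak labels of the first $\min\{\ell,\ell_*\}$ distinct vertices visited.
2. If $\ell>\ell_*$ or $j=J$, return a class maximizing $W_a(z)$.
3. If some $a$ satisfies $q_{j\ell}W_a(z)>W_b(z)$ for all $b\ne a$, return $a$. Otherwise continue.

**Theorem 5.1.** *For every graph, every $\delta>0$ and every channel, $R\asymp\Phi$. Algorithm 1 has expected error at most $K\Phi\log^5(e/\Phi)$ whenever $\mathbb E\operatorname{cut}(y)\le\delta$.*

The constants do not depend on $n$, a spectral gap or the edge weights. Supervised contrastive training with $k=r$ on the output of Algorithm 1 reproduces that output. Hence denoising followed by training is optimal up to logarithms for every channel.

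### 5.2 Joint Training under the Semi-supervised Setting

Let $m_0=\min_a\pi(S_a)$. Let $\mathcal D$ be the minimum of $\sum_a\langle f_a,Lf_a\rangle$ over maps $f$ from $V$ to the probability simplex that equal the one-hot labels on $S$. Both quantities are computed from the observed data.

**Theorem 5.2.** *Suppose each label is revealed with probability $p$ and Assumption 4.1 holds. Run joint training with $k=r$ and $\lambda=2(\mathcal D+\delta)/m_0$ (any value if $m_0=0$). Fit the probe by least squares on the revealed labels. On every graph, for all $\theta<1$ sufficiently close to $1$,*
$$\mathbb E\operatorname{err}\le KR\log^K(e/R)+re^{-pn/(8r)}.$$

Thus no preprocessing of clean labels can improve the worst-case guarantee by more than logarithmic factors, apart from the exponentially small term.

### 5.3 Joint Training under the Noisy-labeled Setting

For symmetric noise, every pair of classes has the same function
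$$c(s)=-\log\big[(1-\gamma)^s\gamma'^{\,1-s}+\gamma'^{\,s}(1-\gamma)^{1-s}+(r-2)\gamma'\big],$$
and $C=c(1/2)$. Define
$$\kappa_\gamma=\frac{C}{\Gamma_T(C)}=\Big(\max_{0\le s\le1}\Big\{s+\frac{c(s)}{c(1/2)}\Big\}\Big)^{-1}.$$

**Theorem 5.3.** *Suppose every sample has a label with symmetric noise rate $\gamma$.*

*(a) For every $\eta>0$ there is a constant $K_\eta$, depending only on $\eta,\gamma,r$, with the following property. For every graph and every $\delta$ there is a $\theta\in(0,1)$ such that, under Assumption 4.1, joint training with $k=r$ satisfies*
$$\mathbb E\operatorname{err}\le K_\eta R^{\kappa_\gamma-\eta}+K_\eta e^{-n/K_\eta}.$$
*The probe uses no clean labels.*

*(b) For every $k_0$ there is a sequence of graphs, budgets $\delta$ and balanced labelings with $\operatorname{cut}(y)\le\delta$, along which $R\to0$ and, with probability tending to one,*
$$\operatorname{err}\ge R^{\kappa_\gamma}/\log^K(1/R).$$
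*This holds simultaneously for all $\theta\in[0,1]$, all $k\le k_0$, all minimizers of (1), and all linear probes, including probes chosen with the true labels.*

Since $c'(1/2)=0$, $c\le C$ and $c(1)=0$, we have $\frac12<\kappa_\gamma<\frac23$.

As $\gamma\to0$, $c(s)/C\to2\min\{s,1-s\}$, so $\kappa_\gamma\to2/3$. As $\gamma\to(r-1)/r$, $c(s)/C\to4s(1-s)$, so $\kappa_\gamma\to16/25$. Any fixed positive noise rate therefore costs joint training more than a third of the optimal exponent.

### 5.4 Comparing Forms of Weak Supervision

**Theorem 5.4.** *For channels $W$ and $W'$, let*
$$\kappa(W,W')=\inf_{u\ge0}\frac{\Gamma_W(u)}{\Gamma_{W'}(u)}\in(0,1].$$
*Then $R_W\lesssim R_{W'}^{\kappa(W,W')}$ for all graphs and all $\delta$, and no larger exponent has this property. In particular, $R_W\lesssim R_{W'}$ always holds if and only if $\Gamma_W\ge\Gamma_{W'}$ pointwise.*

**Corollary 5.5.** *Let $R_p$ be the minimax error when each label is revealed with probability $p$.*

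*(a) For symmetric noise $T$, the bound $R_p\lesssim R_T$ holds for all graphs and all $\delta$ if and only if $p\ge(\sqrt{1-\gamma}-\sqrt{\gamma'})^2$.*

*(b) For every noise matrix $T$ with positive entries and every $p\in(0,1)$, there are $\kappa<1$ and a sequence of graphs and budgets with $R_p\to0$ and $R_T\ge R_p^{\kappa}$.*

For example, with ten classes, clean labels on $32\%$ of the samples are always as good, up to logarithms, as labels with $40\%$ noise on all samples.

### 5.5 Discussions

**Why the two settings differ.** A small, weakly attached group of samples offers two kinds of evidence: its own labels and the class of its surroundings. A clean label overrides the surroundings, so nothing has to be weighed. Noisy labels must be weighed against the surroundings.

Joint training does this weighing by smoothing the labels at a single scale (Lemma A.4). A group attached much more weakly than that scale follows its own vote, and a group attached much more strongly follows its surroundings. The evidence curve is in effect reduced to $\max\{u,C\}$. The ratio of this curve to $\Gamma_T$ is smallest at $u=C$, where it equals $\kappa_\gamma$.

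**Relation to the endpoint comparison.** Our results support the conclusion of Cui et al. (2023) that noisy labels call for denoising, but the reason is different. On the graphs of Theorem 5.3(b), both endpoints have constant error, while part (a) gives vanishing error. The shortfall of joint training appears only against the minimax benchmark.

**Scope.** We treat the spectral loss with unrestricted features on regular graphs, and measure error on the vertices of the graph. The channel is fixed, so the constants deteriorate as $p\to0$. The benchmark $R$ includes unbalanced labelings, but for both central channels its lower bound also holds for random perturbations of any labeling with cut at most $\delta/2$ (Appendix A.2).

## 6 Conclusion

Up to logarithms, the minimax error under weak supervision is determined by the fragmentation profile of the graph and the evidence curve of the labels. Joint training attains this error with clean partial labels. With symmetric noise it can guarantee the power $\kappa_\gamma<2/3$ of this error and no higher power, and a sequential denoiser closes the gap. The corresponding exponents for InfoNCE and for restricted encoders remain open.

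# Appendix

## A Proofs

### A.1 Three Lemmas

For $q=e^{-u\ell}\in(0,1]$, put
$$\chi(q,\ell)=\max_{a\ne b}\sum_{z\in\mathcal Z^\ell}\min\{qW_a(z),W_b(z)\},$$
$$\bar\chi(q,\ell)=e^{-\ell\Gamma_W(u)}=\max_{a\ne b}\min_{0\le s\le 1}q^se^{-\ell c_{ab}(s)}.$$
Both functions are at most $q$, nonincreasing in $\ell$ and nondecreasing in $q$. After division by $q$, both are nonincreasing in $q$. By definition, $\Phi=\sup_{\ell,q}\operatorname{frag}(\ell,\delta/q)\bar\chi(q,\ell)$.

**Lemma A.1.** $(2\ell)^{-K}\bar\chi(q,\ell)\le\chi(q,\ell)\le\bar\chi(q,\ell)$.

*Proof.* The upper bound follows from $\min\{v,v'\}\le v^sv'^{\,1-s}$.

For the lower bound, let $\nu$ range over distributions on the common support of $W_a$ and $W_b$. Then
$$c_{ab}(s)=\min_\nu\{s\,\mathrm{KL}(\nu\|W_a)+(1-s)\mathrm{KL}(\nu\|W_b)\}. \tag{4}$$
The objective is convex in $\nu$ and linear in $s$. By the minimax theorem, for some $a,b,\nu$,
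$$\Gamma_W(u)=\max\{u+\mathrm{KL}(\nu\|W_a),\ \mathrm{KL}(\nu\|W_b)\}.$$

Round $\nu$ to a histogram with denominator $\ell$ on the common support. This changes each $\ell\,\mathrm{KL}$ by $O(\log2\ell)$. Under $W_a$, a histogram $\nu$ has probability at least $(\ell+1)^{-|\mathcal Z|}e^{-\ell\,\mathrm{KL}(\nu\|W_a)}$ (Cover and Thomas, 2006, Theorem 11.1.4). Restricting the sum defining $\chi$ to this histogram proves the claim. ∎

**Lemma A.2.** *For every $\ell$ and $\varphi>0$ there is $B\subseteq V$ such that:*

1. *$\pi(B)\le\operatorname{frag}(\ell,2\varphi\pi(B))$ and $\partial B\le\varphi\pi(B)$;*
2. *$w(Q,V\setminus(B\cup Q))\ge\varphi\pi(Q)$ for all $Q\subseteq V\setminus B$ with $|Q|\le\ell$.*

*Proof.* Start from $B=\emptyset$, and add to $B$ any set violating item 2 until none remains. The edges from each added set to the vertices remaining at that step have total weight at most $\varphi\pi(B)$. They include every boundary edge of an added set, and each lies on at most two such boundaries. ∎

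**Lemma A.3.** $s_{j\ell}\,\chi(q_{j\ell},\ell)\le8\ell^2J\Phi$.

*Proof.* Write $t,s,q$ for $t_j,s_{j\ell},q_{j\ell}$. Put $\Theta=2\ell^2J$ and $\varphi=\Theta/t$, and take $B$ from Lemma A.2.

Fix $Q\subseteq V\setminus B$ with $|Q|\le\ell$, and let $h(x)$ be the expected time to exit $Q$ from $x$. By item 2 it is finite. It satisfies $Lh=1$ on $Q$ and vanishes elsewhere. Sort its values as $h_1\ge\dots\ge h_{|Q|}\ge h_{|Q|+1}=0$. Summing $Lh=1$ over the top $i$ vertices and using item 2 gives $\varphi i(h_i-h_{i+1})\le i$. Hence $h\le\ell/\varphi$.

Apply this successively to the set of vertices visited so far. From any start, the expected time to enter $B$ or visit $\ell+1$ vertices is at most $\ell^2/\varphi=t/(2J)$. By Markov's inequality on $J$ consecutive intervals, the walk avoids $B$ and has $N_t\le\ell$ with probability at most $2^{-J}\le\Phi$. By stationarity, it meets $B$ by time $t$ with probability at most $\pi(B)+t\,\partial B$. Therefore
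$$s\le\Phi+2\Theta\pi(B).$$

If $s\le2\Phi$, we are done. Otherwise $s\le4\Theta\pi(B)$. With $q'=\min\{1,\delta/(2\varphi\pi(B))\}$, we also have $sq=\min\{s,\delta t\}\le4\Theta\pi(B)q'$. Comparing the sums defining $\chi$ term by term gives
$$s\chi(q,\ell)\le4\Theta\pi(B)\chi(q',\ell)\le4\Theta\operatorname{frag}(\ell,\delta/q')\chi(q',\ell)\le4\Theta\Phi.\qquad∎$$

### A.2 Proof of Theorem 5.1

*Lower bound.* Fix $\ell$ and $q$. Take sets $Q_j$ attaining $\operatorname{frag}(\ell,\delta/q)$ and a pair $(a,b)$ attaining $\chi(q,\ell)$. Give every vertex label $b$, and then relabel each $Q_j$ as $a$ independently with probability $q/2$. Then $\mathbb E\operatorname{cut}(y)\le q\sum_j\partial Q_j\le\delta$.

The weak labels outside $Q_j$ are independent of its true and weak labels. The Bayes error at each vertex of $Q_j$ is thus
$$\sum_{z\in\mathcal Z^{|Q_j|}}\min\{\tfrac q2W_a(z),(1-\tfrac q2)W_b(z)\}\ge\tfrac12\chi(q,\ell).$$
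The terms of (3) with $\ell>\ell_*$ are at most $e^{-C}\Phi$, so they do not affect the supremum. Lemma A.1 now gives $R\ge\frac12(2\ell_*)^{-K}\Phi$.

For the two central channels, all pairs of classes are equivalent. One may then start from any labeling with cut at most $\delta/2$, and add $1$ modulo $r$ on each $Q_j$ with probability $q/4$. This loses only a further factor $2$.

*Upper bound.* Start the walk uniformly. Let $\xi$ be the first time at which the true label of its position changes. By stationarity, $\mathbb P(\xi\le t)\le\delta t$. If Algorithm 1 errs, one of the following occurs:

1. $\xi\le t_0$;
2. for some $j$ with $t_j<\xi$, the rule of round $j$ returns a wrong class;
3. for some $j<J$ with $t_j<\xi\le t_{j+1}$, the rule of round $j$ returns nothing.

The first event has probability at most $\Phi$.

Condition on $y$ and the walk, with $t_j<\xi$ and $N_{t_j}=\ell$. The labels read in round $j$ are then independent draws from the true class of the starting point. If $\ell>\ell_*$, the rule errs with probability at most $r\chi(1,\ell_*)\le r\Phi$.

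Suppose $\ell\le\ell_*$, and write $q=q_{j\ell}$. If the true class is $b$, a wrong return has probability at most
$$\sum_{a\ne b}W_b\{z:qW_a(z)\ge W_b(z)\}\le r\chi(q,\ell).$$
This includes round $J$, where $q=1$. If the true class is $a$, returning nothing has probability at most
$$\sum_{b\ne a}W_a\{z:qW_a(z)\le W_b(z)\}\le r\chi(q,\ell)/q.$$

Finally, $\mathbb P(N_{t_j}=\ell)\le s_{j\ell}$, and
$$\mathbb P(N_{t_j}=\ell,\ \xi\le t_{j+1})\le\min\{s_{j\ell},2\delta t_j\}\le2qs_{j\ell}.$$
By Lemma A.3, the expected error is at most
$$\Phi+(J+1)\big(r\Phi+24r\ell_*^3J\Phi\big)\le K\Phi\log^5(e/\Phi).\qquad∎$$

### A.3 Proof of Theorem 5.2

By a Chernoff bound, $m_0\ge p/(2r)$ outside an event of probability $re^{-pn/(8r)}$. Steps 1 and 2 assume this inequality.

*Step 1: the limiting eigenspace.* Put $\beta=\theta/(1-\theta)$. The matrix being factorized is
$$I-(1-\theta)\big[L+\lambda I_U+\beta(I-\Pi)\big].$$
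Let $M$ be the compression of $L+\lambda I_U$ to the range of $\Pi$. Denote its eigenvalues by $0\le\mu_1\le\mu_2\le\cdots$ and its orthonormal eigenvectors by $v_j$. The quadratic form of $M$ is at least $\lambda\|\cdot\|^2$ on the functions vanishing on $S$, which have codimension $r$. Hence $\mu_j\ge\lambda$ for $j>r$.

Let $(f_a)$ attain $\mathcal D$, and put $f=\sum_a\zeta_af_a$ for $\zeta\in\mathbb R^r$. Then
$$\langle f,Lf\rangle\le\mathcal D|\zeta|^2,\qquad \|f\|^2\le|\zeta|^2,\qquad \|f\mathbf 1_S\|^2\ge m_0|\zeta|^2.$$
It follows that
$$\langle f,Mf\rangle\le\lambda\|f\|^2-(\lambda m_0-\mathcal D)|\zeta|^2\le\lambda(1-m_0/2)\|f\|^2.$$
Thus $\mu_r\le\lambda(1-m_0/2)$.

As $\beta\to\infty$, the resolvent of the bracketed matrix converges to that of $M$, extended by zero. Because of the gap after $\mu_r$, the column space of $F$ converges to $E=\operatorname{span}(v_1,\dots,v_r)$.

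No nonzero element of $E$ vanishes on $S$. The least-squares scores therefore converge to the unique $g_a\in E$ that equal $\mathbf 1_{S_a}$ on $S$. From $\lambda\|g_a\mathbf 1_U\|^2\le\mu_r\|g_a\|^2$ we get $(\lambda-\mu_r)\|g_a\|^2\le\lambda$, so $\|g_a\|^2\le2/m_0$.

*Step 2: comparison with a killed walk.* Let $\tau$ be the hitting time of $S$. Since $(L+\lambda-\mu_j)v_j=0$ on $U$, for $j\le r$ we have
$$v_j(x)=\mathbb E_x\big[e^{-(\lambda-\mu_j)\tau}v_j(X_\tau)\big],$$
where the integrand is zero if $\tau=\infty$. Define
$$h_a(x)=\mathbb E_x\big[e^{-\lambda\tau}\mathbf 1_{S_a}(X_\tau)\big],\qquad \rho(x)=1-h_{y_x}(x).$$

Bessel's inequality gives $\sum_{j\le r}v_j^2\le1/m_0$ on $S$. Expanding $g_a$ in the $v_j$ and applying Cauchy–Schwarz,
$$|g_a(x)-h_a(x)|\le\frac{\sqrt2}{m_0}\,\mathbb E_x[1-e^{-\lambda\tau}]\le\frac{\sqrt2}{m_0}\rho(x).$$
Also $|h_a(x)-\mathbf 1[y_x=a]|\le\rho(x)$. So whenever $\rho(x)<m_0/6$, the scores $g_a$ classify $x$ correctly with a strict margin.

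There are finitely many pairs $(y,S)$. For $\theta$ close enough to $1$, we therefore have $\operatorname{err}\le\frac{12r}{p}\cdot\frac1n\sum_x\rho(x)$ whenever $m_0\ge p/(2r)$.

*Step 3: averaging.* Since $\mathcal D\le\operatorname{cut}(y)$, on this event $\lambda\le\bar\lambda:=4r(\operatorname{cut}(y)+\delta)/p$. Let $\xi$ be the earlier of the first change of true label along the walk and an independent exponential time of rate $\bar\lambda$. Then $\rho(x)\le\mathbb P_x(\xi\le\tau)$.

We bound $\mathbb P(\xi\le\tau)$ for a uniform start, without conditioning on $S$. We have $\mathbb P(\xi\le t)\le9r\delta t/p$, and $S$ is independent of the walk and $\xi$.

Set $t_{J+1}=\infty$ and $\Omega_j=\{t_j<\xi\le t_{j+1}\}$, so that $\mathbb P(\Omega_j)\le18r\delta t_j/p$ for $0\le j\le J$. For this channel, $\chi(q,\ell)=q(1-p)^\ell$. Hence
$$\mathbb P(\Omega_j,\ \tau>t_j)=\mathbb E\big[\mathbf 1_{\Omega_j}(1-p)^{N_{t_j}}\big]\le\Phi+\frac{18r}{p}\sum_{\ell\le\ell_*}s_{j\ell}\chi(q_{j\ell},\ell).$$
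Sum over $j$ and add $\mathbb P(\xi\le t_0)\le9r\Phi/p$. Lemma A.3 gives $\mathbb P(\xi\le\tau)\lesssim\Phi$, and Theorem 5.1 completes the proof. ∎

### A.4 Joint Training Smooths at a Single Scale

Now let every sample have a noisy label, and write $Y,\tilde Y$ for the one-hot matrices of true and noisy labels. For $0<\theta<1$,
$$A_\theta=(1-\theta)(I+H),\qquad H=\beta\Pi-L,\qquad \beta=\theta/(1-\theta).$$
Let $P_\varepsilon=\varepsilon(\varepsilon+L)^{-1}$. This symmetric stochastic matrix is the transition kernel of the walk at an exponential time of rate $\varepsilon$. Let $\mathcal C$ be the space of mean-zero functions in the range of $\Pi$.

**Lemma A.4.** *Suppose that $\pi(S_a)\ge1/(2r)$ for all $a$, and that for all $f\in\mathcal C$,*
$$\|\Pi P_\varepsilon f-(\varepsilon/\beta)f\|\le\eta\|f\|,\qquad \|P_\varepsilon f\|^2\ge d_0\|f\|^2.$$
*If $\eta$ is small enough in terms of $d_0>0$, then $H$ has exactly $r$ positive eigenvalues. Their eigenvectors span*
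$$\{P_\varepsilon(f+\Delta f):f\in\operatorname{range}\Pi\},$$
*where $\Delta$ is linear, $\Delta\mathbf 1=0$, and $\|\Delta f\|_\infty\le O_{r,d_0}(\eta)\|f\|_\infty$.*

*Proof.* Since $P_\varepsilon\succeq P_\varepsilon^2$, the hypotheses give $\varepsilon/\beta\ge d_0-\eta\ge d_0/2$. For $f\in\mathcal C$ we have $(H-\varepsilon)P_\varepsilon f=\beta\Pi P_\varepsilon f-\varepsilon f$. Therefore
$$\|(H-\varepsilon)P_\varepsilon f\|\le\eta'\varepsilon\|P_\varepsilon f\|,\qquad \eta'=2\eta d_0^{-3/2}\le\tfrac12.$$

By the min-max principle, $H$ has $r-1$ eigenvalues $\varepsilon_j$ on $\mathbf 1^\perp$ with $|\varepsilon_j/\varepsilon-1|\le\eta'$. Also $H\mathbf 1=\beta\mathbf 1$. Since $H\preceq\beta\Pi$ and $\Pi$ has rank $r$, all other eigenvalues are nonpositive.

Let $v=\sum_jv_j$ be the orthogonal projection of $P_\varepsilon f$ onto these $r-1$ eigenvectors, with $Hv_j=\varepsilon_jv_j$. Then $\|v-P_\varepsilon f\|\le\eta'\|P_\varepsilon f\|$. In particular, $f\mapsto v$ is a bijection from $\mathcal C$ onto their span.

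The eigenvalue equation reads $v_j=P_{\varepsilon_j}f_j$, where $f_j=(\beta/\varepsilon_j)\Pi v_j$. On the range of $\Pi$ we have $\|\cdot\|_\infty\le\sqrt{2r}\,\|\cdot\|$. Thus $\|f_j\|_\infty=O(\|f\|)$ and, in the supremum norm,
$$\sum_jf_j=(\beta/\varepsilon)\Pi v+O(\eta\|f\|)=f+O(\eta\|f\|).$$
The resolvent identity
$$P_{\varepsilon_j}=P_\varepsilon\big[I+(\varepsilon_j/\varepsilon-1)(I-P_{\varepsilon_j})\big]$$
now gives $v=P_\varepsilon(f+\Delta f)$ with the required bound. Extend $\Delta$ to constants by zero. ∎

### A.5 Proof of Theorem 5.3(a)

The function $\Gamma_T(u)$ is nondecreasing and $\Gamma_T(u)/u$ is nonincreasing. Hence $\max\{u,C\}\ge\kappa_\gamma\Gamma_T(u)$. Put $\psi=\Phi^{\kappa_\gamma}$. Since $\operatorname{frag}\le1$, for all $\ell$ and $q$,
$$\operatorname{frag}(\ell,\delta/q)\min\{q,e^{-C\ell}\}\le\psi. \tag{5}$$

Fix a small $\eta>0$. We may assume that $\psi$ is small in terms of $\eta$, since otherwise the claim holds by enlarging $K_\eta$. Set
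$$\ell_0=\lceil C^{-1}\log(1/\psi)\rceil,\qquad \varphi=\frac{\delta}{4\psi},\qquad \varepsilon=\frac{\eta\varphi}{\ell_0^2},\qquad \alpha=(1-r\gamma')^2.$$
Choose $\theta$ so that $\beta=\varepsilon/\alpha$.

*Step 1: the rows of $P_\varepsilon$ are spread out.* For $\ell\le\ell_0$, let $B_\ell$ be given by Lemma A.2. We claim that
$$\pi(B_\ell)\le2\psi e^{C\ell}. \tag{6}$$
If $\pi(B_\ell)>2\psi$, take $q=2\psi/\pi(B_\ell)$, so that $\delta/q=2\varphi\pi(B_\ell)$. Then (5) gives $\pi(B_\ell)\min\{q,e^{-C\ell}\}\le\psi$. The minimum cannot be $q$, and (6) follows.

Fix $x\notin B_\ell$ and let $h=P_\varepsilon(x,\cdot)$. It satisfies $(\varepsilon+L)h=\varepsilon\mathbf 1_x$, so its maximum is at $x$. Item 2 of Lemma A.2 implies $|V\setminus B_\ell|>\ell$. Sort the values of $h$ on this set as $h_1\ge h_2\ge\cdots$.

For $i\le\ell$ with $h_i>h_{i+1}$, sum the equation over $\{x'\in V:h(x')\ge h_i\}$. Every boundary edge contributes nonnegatively, so item 2 gives $\varphi i(h_i-h_{i+1})\le\varepsilon$. Since $h_{\ell+1}\le1/(\ell+1)$,
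$$\max_{x'}P_\varepsilon(x,x')\le\frac1{\ell+1}+\frac{\ell\varepsilon}{\varphi}\le\frac{1+\eta}{\ell}. \tag{7}$$

*Step 2: Lemma A.4 applies.* Let $\rho(x)=\sum_{x'}P_\varepsilon(x,x')\mathbf 1[y_{x'}\ne y_x]$. By stationarity, its average over $x$ is at most $\operatorname{cut}(y)/\varepsilon$. Discard the labelings with $\operatorname{cut}(y)/\varepsilon>\eta^2$ and the vertices with $\rho(x)>\eta$. By Markov's inequality, this costs $O(\psi\ell_0^2/\eta^3)$ in expected error.

For a remaining labeling, let $Z$ be the average squared Euclidean norm of the rows of $P_\varepsilon\tilde Y-YT$. The bias–variance decomposition gives
$$\mathbb EZ\le\frac1n\sum_x\Big(\max_{x'}P_\varepsilon(x,x')+2\rho(x)^2\Big)\le3\eta^2.$$
The last step uses (6) and (7) with $\ell=\lfloor\ell_0/2\rfloor$, and the smallness of $\psi$.

Changing one noisy label changes $Z$ by $O(1/n)$, because $P_\varepsilon$ is doubly stochastic. By the bounded differences inequality, outside an event of probability $K_\eta e^{-n/K_\eta}$,
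$$Z\le4\eta^2,\qquad Y^\top\tilde Y/n=T/r+O(\eta).$$

On this event, take a unit vector $f=\tilde Y\zeta\in\mathcal C$. Then $\sum_a\zeta_a=O(\eta)$, and in the norm $\|\cdot\|$,
$$P_\varepsilon f=YT\zeta+O(\eta),\qquad \Pi YT\zeta=\tilde YT^2\zeta+O(\eta).$$
The matrix $T$ acts as $\sqrt\alpha$ on vectors with sum zero. Hence $\Pi P_\varepsilon f=\alpha f+O(\eta)$ and $\|P_\varepsilon f\|^2\ge\alpha/2$.

By Lemma A.4, the column space of $F$ contains $r$ scores that are uniformly within $O(\eta)$ of the columns of $P_\varepsilon\tilde Y$. They are computed from the graph and the noisy labels alone. We use them as the probe.

*Step 3: the vote.* Take $x\notin B_\ell$ with $\rho(x)\le\eta$ and $y_x=a$. For $b\ne a$, let $D_{x'}=\mathbf 1[z_{x'}=a]-\mathbf 1[z_{x'}=b]$. If the event of Step 2 holds and the probe predicts $b$, then
$$\sum_{x':\,y_{x'}=a}P_\varepsilon(x,x')D_{x'}\le K\eta. \tag{8}$$

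When $y_{x'}=a$, the convex function $t\mapsto\log\mathbb Ee^{-tD_{x'}}$ vanishes at $0$ and equals $-C$ at $t_*=\frac12\log((1-\gamma)/\gamma')$. It is therefore at most $-Ct/t_*$ on $[0,t_*]$. Apply Chernoff's bound with multiplier $t_*\ell/(1+\eta)$. By (7), the event (8) has probability at most
$$\exp\Big(Kt_*\eta\ell-C\ell\,\frac{1-\eta}{1+\eta}\Big)\le e^{-C\ell+O(\eta\ell_0)}.$$

Let $\ell(x)$ be the largest $\ell\le\ell_0$ with $x\notin B_\ell$, or $0$ if there is none. The set $\{\ell(x)=\ell\}$ has mass at most $2\psi e^{C(\ell+1)}$. For $\ell<\ell_0$ this follows from (6), and for $\ell=\ell_0$ the bound exceeds $1$. Summing over $\ell$ and $b$ gives
$$\mathbb E\operatorname{err}\le K_\eta\ell_0^2\psi^{1-O(\eta)}+K_\eta e^{-n/K_\eta}.$$
Since $\psi\lesssim R^{\kappa_\gamma}$, rescaling $\eta$ completes the proof. ∎

### A.6 Proof of Theorem 5.3(b)

*The graphs.* Fix $\ell\ge2$ and $u\ge0$, and put $q=e^{-u\ell}$. Let $\varphi>0$ be small and let $d>0$ be small and rational. Set
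$$\varphi_0=q\varphi,\qquad \varphi_1=\varphi,\qquad \varphi_2=\ell^4\varphi,\qquad \delta=5r\ell^4q\varphi.$$

The graph has $dn$ isolated vertices. The other vertices form the *main part*, which is divided into $3r$ sets of equal size. For each $a\in[r]$, these are a *core* $a$ and two *groups* $(a,1)$ and $(a,2)$. Each group is divided into *petals* of $\ell$ vertices. We take $n$ large and suitably divisible.

The Laplacian is defined by the following jumps, each to a uniform vertex of the target set:

- from a vertex of a core or petal to the same core or petal, at rate $1/4$;
- from core $a$ to group $(a,i)$, and from group $(a,i)$ to core $a$, at rate $\varphi_i$;
- from a core to the union of the cores, at rate $\varphi_0$.

For small $\varphi$, the matrix $A=I-L$ is symmetric, stochastic and diagonally dominant. It is therefore the positive-pair matrix of an augmentation scheme in which each natural sample has one or two equally likely views.

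**Lemma A.5.** *For any channel $W$, if $\varphi$ and $d$ are small enough and $n$ is large enough, then $R_W=e^{-\ell\Gamma_W(u)+O(\log\ell)}$.*

*Proof.* The petals have mass at least $1/2$ and total boundary at most $\varphi_2\le\delta/q$. Hence $\Phi\ge\frac12\bar\chi(q,\ell)$.

For the upper bound, consider a term $\operatorname{frag}(m,\delta/q')\bar\chi(q',m)$. If $m$ exceeds half the size of a core, the term is at most $e^{-Cm}$, which tends to $0$ as $n\to\infty$.

Otherwise, every vertex of the main part leaves any set of size at most $m$ at rate at least $\varphi/2$. If also $m<\ell$, this rate is at least $1/(8\ell)$. The term is thus at most $d+8\ell\delta$ for $m<\ell$. For $m\ge\ell$, it is at most
$$d+\min\{1,10r\ell^4q/q'\}\,\bar\chi(q',\ell)\le d+10r\ell^4\bar\chi(q,\ell).$$
Now apply Theorem 5.1. ∎

*The labeling.* Take $W=T$, $u=C$ and $\ell$ large, and fix $\varphi,d$ as in Lemma A.5. Give core $a$ the label $a$. In each group $(a,i)$ and for each $b\ne a$, give a fraction $q$ of the petals, rounded up, the label $b$. Give the remaining petals the label $a$. Divide the isolated vertices evenly among the classes.

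This labeling is balanced, and $\operatorname{cut}(y)\le\varphi_0+4rq\varphi_2\le\delta$. By Lemma A.5, it suffices to show that
$$\operatorname{err}\ge e^{-C\ell}\ell^{-K} \tag{9}$$
for all $\theta$, $k\le k_0$ and probes, with probability tending to one as $n\to\infty$. Below, $o(1)$ refers to this limit.

By the law of large numbers, we may assume that the noisy-label frequencies in the cores, the groups and the isolated set are within $o(1)$ of their expectations. We may assume the same for the frequencies of petal histograms within each group and true class.

*Step 1: the endpoints.* At $\theta=1$, the features are functions of the noisy label. At $\theta=0$, they lie in $\ker L$ because $dn\ge k_0$, so they are constant on the main part. In both cases the error is bounded below by a constant depending only on $\gamma$ and $r$.

*Step 2: the features for $0<\theta<1$.* The number of distinct eigenvalues of $L$ is bounded independently of $n$. Indeed, $L$ acts by one of a bounded number of scalars on mean-zero functions within a core or petal, on contrasts between petals of one group, and on the isolated vertices. The remaining space has dimension $3r$.

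Let $O$ be a spectral projection of $L$. Every permutation of the classes is induced by an automorphism of the graph that permutes the true labels accordingly. So $\mathbb E\,\tilde Y^\top O\tilde Y$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$. Changing $z_x$ changes the $(a,b)$ entry by at most $|(O\tilde Y)_{xa}|+|(O\tilde Y)_{xb}|+1$. By the Efron–Stein inequality, each entry has variance $O(n)$.

The matrix $P_\varepsilon$ is a combination of these projections with coefficients in $[0,1]$. With probability tending to one, therefore,
$$\Pi P_\varepsilon=m(\varepsilon)I+o(1)\quad\text{on }\mathcal C,\ \text{uniformly in }\varepsilon>0,$$
where $m(\varepsilon)$ is the average eigenvalue on $\mathcal C$. The isolated vertices give $\|P_\varepsilon f\|^2\ge\frac d2\|f\|^2$ on $\mathcal C$. The continuous function $m$ thus takes values in $[d/2,1]$, so for every $\beta$ some $\varepsilon$ solves $\varepsilon=\beta m(\varepsilon)$. Lemma A.4 applies with $\eta=o(1)$, uniformly in $\theta$.

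Since $H\succeq-L$, at least $dn\ge k_0$ eigenvalues of $H$ are nonnegative. The columns of $F$ therefore lie in the sum of the positive eigenspace and $\ker H$.

If $Hv=0$, then $\Pi v$ vanishes on the isolated vertices, where every noisy label occurs. Hence $\Pi v=0$ and $Lv=0$, so $v$ is constant on the main part.

Let $g$ be the score of class $1$ minus the score of class $2$ for an arbitrary probe. We have shown that, on the main part,
$$g=P_\varepsilon f,\qquad \|f-\tilde Y\zeta\|_\infty\le o(1)\|\zeta\|_\infty$$
for some $\zeta\in\mathbb R^r$. If $\zeta=0$, one of the two classes is never predicted there, and (9) holds. Otherwise normalize $\|\zeta\|_\infty=1$, so that $|f|,|g|\le2$ on the main part.

Let $m_a$ be the mean of $g$ on core $a$, and write $g_Q,f_Q$ for means over a petal $Q$. For $Q$ in group $(a,i)$, averaging $(\varepsilon+L)g=\varepsilon f$ over $Q$ gives
$$(\varepsilon+\varphi_i)g_Q=\varepsilon f_Q+\varphi_im_a. \tag{10}$$
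A petal of class $1$ with $g_Q<0$ contains a misclassified vertex. So does a petal of class $2$ with $g_Q>0$.

*Step 3: if $\varepsilon\ge\ell^2\varphi$, weakly attached petals follow their vote.* The distribution $\nu_*\propto\sqrt{T_1T_2}$ satisfies $\mathrm{KL}(\nu_*\|T_1)=\mathrm{KL}(\nu_*\|T_2)=C$. Let $\nu_0$ be a nearest histogram with denominator $\ell$.

Among $\nu_0$ and the histograms obtained from it by changing one label, some $\nu$ has $|\nu\cdot\zeta|\ge1/(4\ell)$. Otherwise all coordinates of $\zeta$ would differ by less than $1/2$, which forces $|\nu_0\cdot\zeta|>1/2$.

Since $\varphi_1|m_a|/\varepsilon\le2\ell^{-2}$, equation (10) shows that $g_Q$ has the same strict sign for all petals with histogram $\nu$ in groups $(1,1)$ and $(2,1)$. This histogram has probability at least $e^{-C\ell}\ell^{-K}$ under both class $1$ and class $2$. This proves (9).

*Step 4: if $\varepsilon<\ell^2\varphi$, strongly attached petals follow their core.* Suppose $\varphi_2|m_a|>2\varepsilon$ for some $a$. By (10), $g_Q$ has the same strict sign throughout group $(a,2)$. Classes $1$ and $2$ each hold at least a fraction $q=e^{-C\ell}$ of the petals in that group, so (9) follows.

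It remains to rule out $|m_a|\le2\varepsilon/\varphi_2\le2\ell^{-2}$ for all $a$. Average $(\varepsilon+L)g=\varepsilon f$ over the union of core $a$ and its two groups. Only jumps between cores contribute to the mean of $Lg$, and their contribution is $O(\varepsilon\varphi_0/\varphi_2)$. The means of $g$ and $f$ on this union therefore differ by $O(\ell^{-4})$.

On each of the three sets, the mean of $f$ is $(T\zeta)_a+O(\ell^{-2})$. The mean of $g$ on the core is $O(\ell^{-2})$. By (10), its mean on each group is at most $|(T\zeta)_a|+O(\ell^{-2})$ in absolute value. Hence
$$|(T\zeta)_a|\le\tfrac23|(T\zeta)_a|+O(\ell^{-2})\qquad\text{for all }a.$$
This is impossible for large $\ell$, because $T$ is invertible and $\|\zeta\|_\infty=1$. ∎

### A.7 Proofs of Theorem 5.4 and Corollary 5.5

By (2), $\kappa=\kappa(W,W')$ lies in $(0,1]$. Since $\operatorname{frag}\le1$, each term of (3) for $W$ is at most the $\kappa$-th power of the corresponding term for $W'$. Thus $\Phi_W\le\Phi_{W'}^\kappa$, and Theorem 5.1 gives the upper bound.

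For any fixed $u$, apply Lemma A.5 to both channels and let $\ell\to\infty$. Both minimax errors tend to zero, and
$$\frac{\log R_W}{\log R_{W'}}\to\frac{\Gamma_W(u)}{\Gamma_{W'}(u)}.$$
This rules out every larger exponent and proves Theorem 5.4.

The semi-supervised channel has evidence curve $u+C_p$, where $C_p=-\log(1-p)$. By (2), it dominates $\Gamma_T$ if and only if $C_p\ge\Gamma_T(0)$. For symmetric noise,
$$e^{-\Gamma_T(0)}=2\sqrt{(1-\gamma)\gamma'}+(r-2)\gamma'=1-\big(\sqrt{1-\gamma}-\sqrt{\gamma'}\big)^2.$$
This proves Corollary 5.5(a).

For (b), put $D=\mathrm{KL}(T_1\|T_2)<\infty$. Taking $\nu=T_1$ in (4) gives $c_{12}(s)\le(1-s)D$, so $\Gamma_T(D)\le D$. At $u=D$, the ratio of the two evidence curves is at most $D/(D+C_p)<1$. Lemma A.5 supplies the required graphs. ∎
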